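\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\VC}{\mathrm{VC}}

\title{Choosing, Learning and Counting: A Short Proof of\\
Best-of-N vs.\ Supervised Fine-Tuning for Bit Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Somerstep, Raman, Subedi and Sun showed that in realizable bit string generation, the risk of \emph{supervised fine-tuning} (SFT) grows at most logarithmically with the response length, while that of \emph{Best-of-N} (BoN) can grow linearly. We give a short proof whose only outside ingredient is Sauer's lemma. All three upper bounds come from one moment inequality, and the lower bound comes from binary search. The printed theorem needs two corrections, which we show are unavoidable: the SFT rate lacks a $\log n$ term, and the BoN constant cannot vanish as the coverage tends to one. With these corrections we obtain the whole theorem, with sharper bounds. We also give short proofs of the companion results for the agnostic setting.
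\end{abstract}

\section{INTRODUCTION}

A language model can be adapted to a task by changing what it generates or by filtering what it generates. \citet{cobbe} compared the two approaches experimentally. \citet{srss} compared them theoretically, for responses of $T$ bits and a class of next token predictors of VC dimension $d$.

\textbf{Supervised Fine Tuning:} SFT fits a next token predictor to correct responses. When the target lies in the class, on the order of $d\log T$ examples suffice for constant accuracy.

\textbf{Inference Time Compute:} BoN fits a verifier to graded responses and uses it to select among $N$ draws from a base model. When only the last bit is graded, on the order of $dT$ examples suffice and can be necessary.

\subsection{Main Question and Motivation}

This separation is the main theorem of \citet{srss}. Its proof combines a margin inequality for BoN, the fundamental theorem of statistical learning, and three theorems of \citet{joshi} on the VC dimension of autoregressive classes. Yet the reason for the separation is elementary. Checking a given response involves $T$ values of the predictor, whereas its last bit may depend on $2^T-1$ values.

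\begin{tcolorbox}[title=Primary Question,colframe=blue!40!black,colback=blue!2!white]
Can the comparison of SFT and BoN be derived directly from these two counts, without bounding the VC dimension of an induced class or invoking a generalization theorem?
\end{tcolorbox}

\section{PROBLEM SET UP AND RESULTS}

We use the model of \citet{srss}. Let $\Sigma=\{0,1\}$, let $\Sigma'$ be the set of finite bit strings, and let $\circ$ denote concatenation. We write $u[t]$ for bit $t$ of $u$, and $u[:t]$ for its first $t-1$ bits. A next token predictor $f:\Sigma'\to\Sigma$ answers a prompt $x$ with $f^{\AR}(x)\in\Sigma^T$, defined by
\begin{equation}\label{eq:ar}
f^{\AR}(x)=\y\quad\Longleftrightarrow\quad f(x\circ\y[:t])=\y[t]\ \text{ for all }t\in[T].
\end{equation}
A task has a prompt distribution $P_X$, a target $f_*$, and a class $\cF$ of predictors with $\VC(\cF)=d$. Each $f$ induces a reward
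\[
r_f(x,\y)=\one\{\phi(\y)=\phi(f^{\AR}(x))\}.
\]
Here $\phi$ is the last bit for the \emph{end token reward} and the identity for the \emph{0-1 reward}. Put $\cR_\cF=\{r_f:f\in\cF\}$. A response is \emph{good} if $r_{f_*}(x,\y)=1$. The \emph{risk} of a trained model is the probability that its response to $x\sim P_X$ is not good, that is, one minus its expected reward.

Both methods train on $n$ i.i.d.\ examples. In upper bounds we assume $n\ge d\ge1$ and allow any tie-breaking rule. In lower bounds the classes are finite and training ties are broken uniformly at random, as in the original paper.

\subsection{Generation-Verification}

A base policy $\pi_0$ produces a good response to each prompt $x$ with probability $P_0(x)\ge\alpha$, where $\alpha\in(0,1)$ is the \emph{coverage constant}. Put $\lambda=-\log(1-\alpha)$. The learner sees pairs $(x_i,\y_i)\sim P_X\times\pi_0$ with their true rewards, and picks a verifier $\hat r\in\cR_\cF$ that mislabels the fewest. At test time BoN draws $N$ independent candidates from $\pi_0(\cdot|x)$ and returns one that maximizes $\hat r$. The error of the verifier is
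\[
\eta=\PP_{(x,\y)\sim P_X\times\pi_0}\{\hat r(x,\y)\ne r_{f_*}(x,\y)\}.
\]

\subsection{Supervised Fine Tuning}

The learner sees pairs $(x_i,\y_i)\sim P_X\times\pi_{\rm SFT}$ and deploys $\hat f^{\AR}$, where $\hat f\in\cF$ minimizes
\[
\sum_{i=1}^n L_f(x_i,\y_i),\qquad L_f(x,\y)=\sum_{t=1}^T\one\{f(x\circ\y[:t])\ne\y[t]\}.
\]
The task is \emph{realizable} if $f_*\in\cF$ and $\pi_{\rm SFT}$ always returns $f_*^{\AR}(x)$. Otherwise it is \emph{agnostic}.

\subsection{Summary of Findings}\label{sec:summary}

\begin{theorem}[Informal, Realizable setting]\label{thm:main}
Let $n,T\ge2$ and $N\ge\log(n)/\lambda$. For every realizable task, the following bounds hold with high probability.
\begin{enumerate}
\item (SFT) For both rewards, the risk is $O\big(\frac{d(\log T+\log(n/d))}{n}\big)$.
\item (BoN) For the end token reward, the risk is $O\big(\frac{d(T+\log n)}{\alpha n}\big)$, and the linear dependence on $T$ is tight. For the 0-1 reward, the risk is $O\big(\frac{d(\log T+\log n)}{\alpha n}\big)$.
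\end{enumerate}
\end{theorem}

The formal statements are Theorems \ref{thm:bon}, \ref{thm:lower} and \ref{thm:sft}. For comparison, the three rates printed by \citet{srss} are
\[
O\Big(\frac{d\log T}{n}\Big),\qquad O\Big(\frac{dT\log n}{\lambda n}\Big),\qquad O\Big(\frac{d\log T\log n}{\lambda n}\Big).
\]
Theorem \ref{thm:main} implies these except in two regimes, and Proposition \ref{prop:counter} shows that the printed rates are false in both.
\begin{itemize}
\item Our SFT rate is the printed one when $n\le dT^{O(1)}$. For larger $n$, the $\log n$ term cannot be dropped. The original appendix in fact derives the sample size $O((d\log T\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$, and the factor $\log\frac1\epsilon$ is lost in the statement. Our bound improves that sample size to $O((d\log\frac T\epsilon+\log\frac1\delta)/\epsilon)$.
\item Our BoN rates imply the printed ones, with sums in place of products, whenever $\alpha$ is bounded away from $1$. For instance, $1/\alpha\le2/\lambda$ when $\alpha\le\frac12$. For all $\alpha$ we have $1/\alpha\le1+1/\lambda$, and the added $1$ cannot be dropped as $\alpha\to1$.
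\end{itemize}

All three upper bounds rest on the following lemma.

\begin{definition}
Losses $\ell_f(z)\in\{0,1\}$, indexed by $f\in\cF$, are \emph{$K$-local} if each example $z$ has a set $Q(z)$ of at most $K$ strings such that $\ell_f(z)=\ell_g(z)$ whenever $f$ and $g$ agree on $Q(z)$.
\end{definition}

\begin{lemma}\label{lem:local}
Let the losses be $K$-local and let $z_1,\dots,z_n$ be i.i.d.\ from $P$. Suppose $\hat f\in\cF$ is chosen from this sample, possibly at random, and has zero loss on it. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\E_{z\sim P}\,\ell_{\hat f}(z)\le\varepsilon(K):=\frac2n\Big\lceil d\log_2\frac{2enK}{d}+\log_2\frac1\delta\Big\rceil .
\]
\end{lemma}

\begin{tcolorbox}[title=Answer,colframe=blue!40!black,colback=blue!2!white]
Apply Lemma \ref{lem:local} with $K=T$ for SFT and the 0-1 verifier, and with $K=2^T$ for the end token verifier. The dependence on the response length is $\log K$.
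\end{tcolorbox}

\subsection{Comparison of Proofs}

We keep one step of the earlier upper bounds: counting the behaviors of $\cF$ on $T$ or $2^T$ strings per example, which is due to \citet{joshi}. Table \ref{tab:compare} lists what replaces the other steps. The complete proof of Theorem \ref{thm:main} consists of Appendices \ref{app:prelim}, \ref{app:upper}, \ref{app:lower} and \ref{app:sft}.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.52\linewidth}p{0.40\linewidth}}
\toprule
Earlier proof & This proof\\
\midrule
Convert each count into a VC bound for an induced class \citep[Theorems B.1, B.5]{joshi}. & Not needed.\\[3pt]
Apply the fundamental theorem. Its usual proof needs Sauer's lemma again, a binomial tail bound and random swaps. & The single inequality \eqref{eq:moment}, followed by Markov's inequality.\\[3pt]
Control the verifier on all $N$ candidates by a margin argument. This loses a factor $N$, which gives $\log^2n$ once the lost logarithm is restored. & At each prompt the verifier is exact or rejects every good response. No factor $N$ appears.\\[3pt]
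Import a hard class \citep[Theorem E.1]{joshi}. & The formula \eqref{eq:hard}. Monotonicity gives its VC dimension.\\[3pt]
Pair up hypotheses, convert an expectation into a probability, and bound the number of false positive candidates. & At least half of a set of fair bits are wrong with probability at least $\frac12$.\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs of the realizable theorem.}\label{tab:compare}
\end{table}

\subsection{Related Work}

The model and the comparison are due to \citet{srss}. Besides the counts above, \citet{joshi} first constructed a class of dimension $d$ whose last bits shatter $dT$ prompts. Our class is a monotone version of their example, and we claim no credit for the idea of a predictor that writes out its own parameter. The role of coverage in BoN is studied by \citet{huang}.

Later work removes $T$ from the sample complexity of learning from full responses, using compression \citep{hmm}, one-inclusion graphs \citep{li} or bagging \citep{alm}. These results concern other learners, so they do not give Theorem \ref{thm:main}. Indeed, \citet{li} shows that a random consistent predictor can need the factor $\log T$.

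The conclusion of Lemma \ref{lem:local} is the classical growth function bound \citep{vc,behw}, and its proof is a form of the ghost sample method. Ghost samples of unequal size appear in \citet{kpw} and \citet{hogsgaard}. For one ghost point, our moment inequality is a leave-one-out argument as in \citet{hlw}. Moments are also computed by exchangeability in \citet{cg}. The shortcut here is to ask that \emph{every} ghost point be an error, which removes the need for a tail bound. We know no reference for this form of the argument, though it may be folklore. Proposition \ref{prop:counter} adapts the standard coupon collector obstruction for proper learners \citep{ao,bhmz}.

\section{ANALYSIS OF BoN}

The first result converts verifier error into risk. It does not require $f_*\in\cF$.

\begin{lemma}\label{lem:select}
For either reward, any $\hat r\in\cR_\cF$ and any $N\ge1$, the risk of BoN is at most $(1-\alpha)^N+\eta/\alpha$.
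\end{lemma}

\begin{theorem}\label{thm:bon}
Let $f_*\in\cF$. Put $K=2^T$ for the end token reward and $K=T$ for the 0-1 reward. With probability at least $1-\delta$, for every $N\ge\log(n)/\lambda$, the risk of BoN is at most $1/n+\varepsilon(K)/\alpha$.
\end{theorem}

The linear dependence on $T$ is necessary.

\begin{theorem}\label{thm:lower}
For all $d,T\ge1$ there are a class $\cF$ with $\VC(\cF)=d$, a marginal $P_X$ and a base policy with $\alpha=\frac12$ such that the following holds for the end token reward. For every $f_*\in\cF$ and $n<dT/2$, with probability at least $\frac12$, the risk of BoN is at least $\frac18$ for every $N\ge1$.
\end{theorem}

The original constants are $1/16$ for the probability and $1/256$ for the risk.

We turn to the companion results, which Theorem \ref{thm:main} does not use. The next statement is the margin inequality of \citet{srss}. We condense their argument and save a factor of two.

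\begin{proposition}\label{prop:margin}
Allow real rewards, and call the maximizers of $r_{f_*}(x,\cdot)$ good. Suppose that at each prompt they exceed all other responses by at least $\sigma>0$. Then BoN misses the good responses with probability at most
\[
\E_{P_X}(1-P_0(x))^N+\frac N\sigma\,\E_{P_X\times\pi_0}|\hat r-r_{f_*}|.
\]
\end{proposition}

\begin{corollary}\label{cor:other}
For either reward, with probability at least $1-\delta$, the risk of BoN is at most $(1-\alpha)^N+\min\{N,1/\alpha\}\,\bar\eta$, in each of the following cases.
\begin{enumerate}
\item The class $\cF$ is finite, $f_*\in\cF$, and $\bar\eta=\log(|\cF|/\delta)/n$.
\item The target is arbitrary, and $\bar\eta=\kappa+C\sqrt{(\VC(\cR_\cF)+\log(1/\delta))/n}$. Here $\kappa$ is the infimum of the verifier error over $\cR_\cF$, the constant $C$ is universal, and $\VC(\cR_\cF)<\infty$.
\end{enumerate}
\end{corollary}

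The agnostic bound of \citet{srss}, who suppress $C$ and the rounding of $N$, is the value of $(1-\alpha)^N+N\bar\eta$ at $N=\log_{1-\alpha}(\bar\eta/\lambda)$.

\section{ANALYSIS OF SFT WITH DETERMINISTIC RESPONSES}

In this section the training responses are $\y_i=f_*^{\AR}(x_i)$.

\subsection{Failure when the target is outside the class}

\begin{theorem}\label{thm:fail}
Take the end token reward and $T\ge2$. There is a task with $|\cF|=2$ in which some member of $\cF$ has risk $0$, while SFT has risk $1$ for every $n\ge1$.
\end{theorem}

\subsection{Convergence in the realizable setting}

\begin{theorem}\label{thm:sft}
If $f_*\in\cF$, then with probability at least $1-\delta$,
\[
P_X\{x:\hat f^{\AR}(x)\ne f_*^{\AR}(x)\}\le\varepsilon(T).
\]
In particular, the risk of SFT is at most $\varepsilon(T)$ for every reward under which $f_*^{\AR}(x)$ is good.
\end{theorem}

One example justifies both corrections made in Section \ref{sec:summary}.

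\begin{proposition}\label{prop:counter}
Fix $T\ge2$, $\alpha\in(0,1)$ and either reward. There is a sequence of realizable tasks with $d=1$, coverage $\alpha$ and sample sizes $n\to\infty$ on which, with probability tending to one, SFT and BoN (with any $N$) both have risk at least $(\frac12-o(1))\log(n)/n$.
\end{proposition}

So for any constant $C$, the SFT bound $Cd\log(T)/n$ fails for large $n$. Likewise the BoN bound $CdT\log(n)/(\lambda n)$ fails for both rewards once $\lambda>2CT$.

\section{SFT WITH RANDOM RESPONSES}

For finite classes containing the target, the BoN bound of Corollary \ref{cor:other} does not involve $T$. \citet{srss} show that SFT on random good responses can need a sample size linear in $T$, even under their separation assumption
\begin{equation}\label{eq:gap}
\E L_f>\E L_{f_*}+\tfrac12\qquad\text{for all }f\in\cF\setminus\{f_*\}.
\end{equation}
Their proof uses tail bounds for the minimum of binomial variables. We obtain their formal statement, for a wider range of parameters, from Bernoulli's inequality. (Their informal statement prints $|\cF|$ where the formal one has $\log|\cF|$.)

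\begin{theorem}\label{thm:random}
Take the end token reward, $T\ge5$ and $M\ge2$. There is a task with $|\cF|=M$, $f_*\in\cF$ and a random policy $\pi_{\rm SFT}$ that returns only good responses and satisfies \eqref{eq:gap}, with the following property. If $n\le\frac T2\log_2M$, then SFT has risk $\frac12$ with probability at least $\frac14$.
\end{theorem}

\section{DISCUSSION AND LIMITATIONS}

The realizable upper bounds depend only on how many values of the predictor one training example can involve. Two limitations remain.
\begin{enumerate}
\item Lemma \ref{lem:local} needs zero training loss. For the second case of Corollary \ref{cor:other} we use the textbook agnostic VC bound, as the original paper does, and claim no simplification of that step.
\item Theorem \ref{thm:lower} and Proposition \ref{prop:counter} show that individual terms are necessary. We do not claim that the bounds are jointly sharp in $d$, $T$, $n$ and $\alpha$.
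\end{enumerate}

\appendix

\section{PRELIMINARIES}\label{app:prelim}

We use Sauer's lemma \citep{sauer} in its usual form: if $m\ge d\ge1$, a binary class of VC dimension $d$ has at most $(em/d)^d$ restrictions to any set of at most $m$ points.

\begin{proof}[Proof of Lemma \ref{lem:local}]
Put $R=\E_{z\sim P}\,\ell_{\hat f}(z)$, $G=(2enK/d)^d$ and $k=\lceil\log_2(G/\delta)\rceil$. Then $\varepsilon(K)=2k/n$, so we may assume $k\le n$.

Draw $k$ fresh examples $z_{n+1},\dots,z_{n+k}$. Call $\{i\le n+k:\ell_f(z_i)=1\}$ the \emph{error set} of $f$. It is determined by the values of $f$ on $\bigcup_iQ(z_i)$, which has at most $2nK$ strings. By Sauer's lemma, $\cF$ produces at most $G$ error sets. By symmetry, every $k$-element subset of $[n+k]$ has the same probability $p$ of being one of them. Summing over these subsets gives $\binom{n+k}{k}p\le G$.

Given the first $n$ examples and $\hat f$, the error set of $\hat f$ is $\{n+1,\dots,n+k\}$ with probability $R^k$. Hence
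\begin{equation}\label{eq:moment}
\E R^k\le p\le G\Big/\binom{n+k}{k}\le G\,(k/n)^k .
\end{equation}
Markov's inequality gives $\PP\{R>2k/n\}\le G\,2^{-k}\le\delta$.
\end{proof}

\section{BoN PROOFS}

\subsection{Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Write $\hat r=r_f$ and $B=\{x:\phi(f^{\AR}(x))\ne\phi(f_*^{\AR}(x))\}$. At prompts in $B$ the verifier rejects every good response, so $\eta\ge\alpha P_X(B)$. At all other prompts it is exact, so BoN fails only if no candidate is good, which has probability at most $(1-\alpha)^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bon}]
Take $\ell_f(x,\y)=\one\{r_f(x,\y)\ne r_{f_*}(x,\y)\}$. For the 0-1 reward these losses are $T$-local by \eqref{eq:ar}. For the end token reward they are $2^T$-local, because $f^{\AR}(x)$ is determined by the values $f(x\circ u)$ with $|u|<T$. Since $f_*\in\cF$, the verifier has zero training loss. Lemma \ref{lem:local} gives $\eta\le\varepsilon(K)$ with probability at least $1-\delta$. Now apply Lemma \ref{lem:select}, noting that $(1-\alpha)^N\le1/n$.
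\end{proof}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $P_X$ be uniform on $dT$ distinct prompts $x_{ij}$ of a common length, where $i\in[d]$ and $j\in[T]$. Let $\pi_0$ be uniform on $\Sigma^T$, so that $\alpha=\frac12$. Write $0.v$ for the binary fraction with digit string $v$. For $b=(b_1,\dots,b_d)\in(\Sigma^T)^d$, define
\begin{equation}\label{eq:hard}
f_b(x_{ij}\circ u)=
\begin{cases}
\one\{0.b_i\ge 0.u1\}&\text{if }|u|<j,\\
u[j]&\text{if }|u|\ge j,
\end{cases}
\end{equation}
and let $f_b=0$ on all other strings. Let $\cF$ consist of all the $f_b$. On the prompt $x_{ij}$, the predictor $f_b$ writes the first $j$ bits of $b_i$ by binary search and then repeats the last of them. Its end token is therefore $b_i[j]$.

\emph{The dimension is $d$.} At each string, the value of $f_b$ is a nondecreasing function of a single number $0.b_i$. Among any $d+1$ strings, two share the index $i$, and these two cannot take both patterns $(0,1)$ and $(1,0)$. On the other hand, $f_b(x_{i1})=b_i[1]$, so $x_{11},\dots,x_{d1}$ are shattered.

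\emph{The risk is large.} Fix the training data. The verifier $r_{f_b}$ fits an example with prompt $x_{ij}$ exactly when $b_i[j]$ equals the corresponding bit of the target. So a uniformly random minimizer has independent fair bits at the unseen prompts, of which there are more than $dT/2$. By symmetry, with probability at least $\frac12$, at least half of these bits are wrong. The wrong bits then cover at least a quarter of all prompts. At each such prompt $\hat r=1-r_{f_*}$, so BoN fails unless every candidate is good. The risk is thus at least $\frac14(1-2^{-N})\ge\frac18$.
\end{proof}

\subsection{Companion Results}

\begin{proof}[Proof of Proposition \ref{prop:margin}]
The first term is the probability that no candidate is good. Otherwise, a failure means that a bad candidate $\y_j$ scores at least as high under $\hat r$ as a good candidate $\y_i$. With $\Delta_l=|\hat r(x,\y_l)-r_{f_*}(x,\y_l)|$, this forces $\sigma\le\Delta_i+\Delta_j\le\sum_{l=1}^N\Delta_l$. Markov's inequality gives the second term.
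\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:other}]
By Lemma \ref{lem:select} and Proposition \ref{prop:margin} with $\sigma=1$, it suffices to show that $\eta\le\bar\eta$ with probability at least $1-\delta$.

In the first case, the probability that some verifier of error greater than $\bar\eta$ fits the data is at most $|\cF|e^{-n\bar\eta}=\delta$.

In the second case, both rewards are $2^T$-local. If $\cR_\cF$ shatters $m\ge d$ examples, Sauer's lemma gives $2^m\le(em2^T/d)^d$, so $\VC(\cR_\cF)$ is finite. Now apply the agnostic VC bound \citep[Theorem 6.8]{ssbd}. It states that, with probability at least $1-\delta$, an empirical risk minimizer over a binary class of dimension $v$ has error within $C\sqrt{(v+\log(1/\delta))/n}$ of the infimum over the class.
\end{proof}

\begin{remark}[Other binary rewards]
Lemma \ref{lem:select} holds for arbitrary binary $\hat r$ and $r_{f_*}$ if ties among candidates go to the earliest one. As the candidates are i.i.d., this has the same law as random tie-breaking. BoN then succeeds whenever some candidate is good and $\hat r$ is correct up to and including the first good one. The probability that the first $j-1$ candidates are bad and candidate $j$ is mislabeled is at most $(1-\alpha)^{j-1}\eta$, and these terms sum to at most $\eta/\alpha$. Applying Lemma \ref{lem:local} to $\cR_\cF$ itself, with $K=1$, then gives Theorem \ref{thm:bon} for any binary reward class, with $\VC(\cR_\cF)$ in place of $d$.
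\end{remark}

\section{SFT PROOFS}

\subsection{Upper Bound}\label{app:sft}

\begin{proof}[Proof of Theorem \ref{thm:sft}]
By \eqref{eq:ar}, the losses $\ell_f(x,\y)=\one\{f^{\AR}(x)\ne\y\}$ are $T$-local and vanish exactly when $L_f(x,\y)=0$. The target has zero training loss, so $\hat f$ does too. Apply Lemma \ref{lem:local}.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Use a single prompt $x$ and the target $f_*\equiv0$. Let $\cF=\{f_1,f_2\}$, where $f_1$ is the indicator of $\{x\circ0^{T-1}\}$ and $f_2$ is the indicator of $\{x,\,x\circ0\}$. On each training example $L_{f_1}=1$ and $L_{f_2}=2$, so SFT picks $f_1$. But $f_1^{\AR}(x)=0^{T-1}1$ is bad, while $f_2^{\AR}(x)=1\,0^{T-1}$ is good.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $P_X$ be uniform on $m$ distinct prompts $x_1,\dots,x_m$ of a common length. Let $\cF=\{f_*,f_1,\dots,f_m\}$, where $f_*\equiv0$ and $f_j$ is the indicator of the strings that begin with $x_j$. The supports are disjoint, so $d=1$. Let $\pi_0$ return $0^T$ with probability $\alpha$ and $1^T$ otherwise. Take $n=\lfloor\frac12m\log m\rfloor$ and let $m\to\infty$, so that $1/m\sim\log(n)/(2n)$.

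For both methods and both rewards, $f_j$ fits the data exactly when $x_j$ is unseen. The number $U$ of unseen prompts has mean $m(1-1/m)^n\sim\sqrt m$. Its variance is at most its mean, because $(1-2/m)^n\le(1-1/m)^{2n}$. By Chebyshev's inequality, $U\to\infty$ in probability. So some $f_j$ is selected with probability $\E[U/(U+1)]\to1$.

In that event the risk of SFT is $1/m$, and the risk of BoN is
\[
\tfrac1m(1-\alpha^N)+\big(1-\tfrac1m\big)(1-\alpha)^N .
\]
If $N\le\log(m)/(2\lambda)$ and $m\ge3$, the second term is at least $1/m$. For larger $N$, the first term is $(1-o(1))/m$.
\end{proof}

\section{PROOFS FOR SFT WITH RANDOM RESPONSES}

\begin{proof}[Proof of Theorem \ref{thm:random}]
A prompt $x=(a_0,\dots,a_{M-1})$ has independent bits. The bit $a_0$ is fair, and each other bit equals $1$ with probability $1/T$. Let $f_*\equiv0$, and let $\pi_{\rm SFT}$ be uniform on the two good responses $01\circ0^{T-2}$ and $10\circ0^{T-2}$. The other members of $\cF$ are, for $1\le j<M$,
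\[
f_j(x\circ u)=
\begin{cases}
1&\text{if }|u|<2,\\
a_0&\text{if $u$ begins with }11,\\
a_j&\text{otherwise},
\end{cases}
\]
with $f_j=0$ on strings shorter than $M$. The response $f_j^{\AR}(x)$ ends in $a_0$, so $f_j$ has risk $\frac12$. On each training example, $L_{f_*}=1$ and $L_{f_j}=1+(T-2)a_j$. The expected difference is $(T-2)/T>\frac12$, which gives \eqref{eq:gap}.

Thus $f_j$ ties with $f_*$ for the minimum exactly when $a_j=0$ in every training prompt. These $M-1$ events are independent. Bernoulli's inequality gives $(1-1/T)^{T/2}\ge\frac12$, so each event has probability $(1-1/T)^n\ge2^{-2n/T}\ge1/M$. At least one occurs with probability at least $1-(1-1/M)^{M-1}\ge\frac12$. When one does, random tie-breaking selects some $f_j$ with probability at least $\frac12$.
\end{proof}

\end{document}
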